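# How Much Missing Data Can a Perfect Encoder Handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing features in a deep latent variable model are often imputed by alternating between the encoder and the decoder. With a Metropolis correction this scheme is asymptotically exact, and with a perfect encoder it is a Gibbs sampler. We determine the rates of random missingness at which this ideal sampler is fast for every decoder of a given size. There is a sharp threshold, set by the asymmetry of the Kullback–Leibler divergence in the output family. It equals $1/2$ for Gaussian outputs with fixed variance, and behaves like $1/\log(1/\tau)$ for Bernoulli outputs with probabilities in $[\tau,1-\tau]$. Below the threshold, the relaxation time on data drawn from the model is bounded independently of the data dimension $p$ and of the weights of the decoder, and the chain forgets any initialisation in $O(\log p)$ steps. Above it, four hidden units suffice to trap the chain for a time exponential in $p$, whatever the encoder. We also find exactly which moments of the relaxation time stay bounded, up to the critical exponent.

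## 1 Introduction

Data augmentation (Tanner and Wong, 1987) handles incomplete data by repeatedly completing them at random. Deep latent variable models (DLVMs; Kingma and Welling, 2014; Rezende et al., 2014) suit this idea well, because their encoders approximate the posterior given complete data. Rezende et al. (2014) imputed missing features by alternating encoding and decoding. Mattei and Frellsen (2018) added a Metropolis step that makes the limiting distribution exact, and tested it with 40% to 80% of the pixels removed at random. Their guarantee is asymptotic. This paper studies how the time needed to reach that limit depends on the fraction of missing features.

### 1.1 Deep latent variable models with missing features

A code $z\in\mathbb R^d$ is drawn from a standard Gaussian prior. Given $z$, the features $x_1,\dots,x_p$ are independent, and $x_j$ has density $\phi(\cdot\,|f_j(z))$. Here
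$$\phi(x|u)=\exp\big(u\cdot T(x)-A(u)\big),\qquad u\in H,$$
is a minimal exponential family. The set $H$ is compact, convex, not a single point, and contained in the interior of the natural parameter space. This covers Bernoulli outputs with bounded logits, and Gaussian outputs with bounded means and variances in an interval $[\xi,\xi']$, $\xi>0$. We fix $\rho,m,M>0$ such that $mI\preceq\nabla^2A\preceq MI$ on the closed $\rho$-neighbourhood of $H$.

A *decoder* is any measurable map $f:\mathbb R^d\to H^p$, so decoders with $k$ values give mixtures with $k$ components. A *ReLU decoder* is a decoder computed by $l$ hidden layers of $h$ rectified linear units and an affine output layer.

A data point is drawn from the model, and each feature is hidden independently with probability $\varepsilon\in(0,1)$. The symbols $\mathbb P$ and $\mathbb E$ refer to this experiment. Let $S$ and $O$ be the sets of missing and observed features. For $b\in H^p$, let $P_b$ and $Q_b$ be the products of the $\phi(\cdot\,|b_j)$ over $S$ and over $O$, and write $P_z=P_{f(z)}$. Let $\pi$ be the posterior law of $z$ given $x^{\rm obs}$. The conditional density of the missing features is $P_\pi=\int P_z\,\pi(dz)$.

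### 1.2 Imputation through Gibbs sampling

With a perfect encoder, both algorithms above become the same Gibbs sampler. From a code $z$, it draws $y\sim P_z$, and then draws a new code from the posterior given $(x^{\rm obs},y)$. Its kernel $K$ is reversible for $\pi$ and positive semidefinite (Liu et al., 1994). Its Dirichlet form is
$$\mathcal E(F)=\langle F,(I-K)F\rangle_\pi=\int \operatorname{Var}\big(F(z)\mid x^{\rm obs},y\big)P_\pi(y)\,dy .$$
The *relaxation time* and the *mixing time* are the random variables
$$t_{\rm rel}=\sup_F\frac{\operatorname{Var}_\pi F}{\mathcal E(F)},\qquad t_{\rm mix}=\min\Big\{t:\sup_z\|K^t(z,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\}.$$

The Metropolis-within-Gibbs sampler of Mattei and Frellsen (2018) replaces the second draw by a Metropolis–Hastings step whose proposal is an encoder $q(z|x)$. Its Dirichlet form is the average of those of these steps (Andrieu et al., 2018; Qin et al., 2023, Lemma 6). Its relaxation time is therefore at least $t_{\rm rel}/2$, and at most $Wt_{\rm rel}$ if $p(z|x)\le Wq(z|x)$ everywhere. These comparisons leave $t_{\rm rel}$ itself undetermined.

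The closest earlier work is that of Simkus and Gutmann (2023). They show on examples that these samplers can get stuck, notably after a poor initialisation, and propose alternatives. Ascolani and Zanella (2024) prove dimension-free bounds for Gibbs samplers on random data, for regular hierarchical models and suitable initialisations. Bandeira et al. (2023) show that local samplers can fail from a cold start on unimodal posteriors. We know of no earlier threshold in $\varepsilon$, nor of a bound for this sampler that is uniform in $p$ and in the weights.

**Contributions.** Our question is: *which fraction of the features can be missing before even a perfect encoder fails?*

- We prove that *there is a sharp threshold*, and give it in closed form for every output family.
- Below the threshold, we find the *critical moment exponent of the relaxation time*. The upper bound holds for arbitrary decoders, without convexity or identifiability assumptions.
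- At every rate $\varepsilon<1$, we show that *the stationary chain decorrelates at a dimension-free speed*. What fails above the threshold is the burn-in.

## 2 Is Gibbs imputation fast for every decoder?

### 2.1 A critical rate of missingness

We begin with a heuristic. Suppose that every feature has parameter $v$, while the current code assigns them parameter $u$. The observed features favour $v$ by a log-likelihood ratio of about $(1-\varepsilon)p\,\mathrm{KL}(v\|u)$. The imputed ones favour $u$ by about $\varepsilon p\,\mathrm{KL}(u\|v)$. The observations win for every pair when $\varepsilon$ is smaller than
$$\varepsilon_\star=\inf_{u\ne v\in H}\frac{\mathrm{KL}(v\|u)}{\mathrm{KL}(v\|u)+\mathrm{KL}(u\|v)}\in\Big(0,\frac12\Big].$$
A real decoder has a continuum of competing codes, and its posterior may have many modes. Nevertheless, this comparison of two points gives the right threshold.

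**Theorem 1 (Phase transition).**

*(i) If $\varepsilon<\varepsilon_\star$, there are $\alpha,C>0$, depending only on $\varepsilon$ and the output family, such that for every $p$, every ReLU decoder and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max\{t_{\rm rel},\ t_{\rm mix}-C\log p\}\le\big((Cd)^{d/2}(h+1)^{dl}/\delta\big)^{1/\alpha}.$$

*(ii) If $\varepsilon>\varepsilon_\star$, there are $c>0$ and, for all large $p$, a ReLU decoder with $d=l=1$, $h=4$ and weights bounded independently of $p$, for which the following holds with probability at least $2/5$. For every encoder, including the perfect one, Metropolis-within-Gibbs has relaxation time at least $e^{cp}$. Started from the prior, it stays at total variation distance at least $2/5$ from $\pi$ during its first $e^{cp}$ steps.*

*Proof.* See Appendix A. Part (i) follows from Theorem 2 below by counting linear regions. In part (ii), the image of the decoder joins the true parameter to a wrong one by a detour, so that the chain cannot correct its mistake gradually. ∎

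The slowness in (ii) does not come from an ambiguous conditional distribution, since the trap has exponentially small posterior mass. The chain stays there because its own imputations outweigh the data.

**Proposition 1.**

*(a) For Gaussian outputs with fixed variance, $\varepsilon_\star=1/2$.*

*(b) For Gaussian outputs with means in $[-R,R]$ and variances in $[\xi,\xi']$, we have $\varepsilon_\star\ge\xi/(\xi+\xi')$, with equality in the limit $R\to\infty$.*

*(c) For Bernoulli outputs with probabilities in $[\tau,1-\tau]$, we have $\varepsilon_\star\sim1/\log(1/\tau)$ as $\tau\to0$.*

*Proof.* In case (a) the divergence is symmetric. For (b), let $g(r)=r-1-\log r$. Twice the divergence of $\mathcal N(\mu_1,s_1)$ from $\mathcal N(\mu_2,s_2)$ is $(\mu_1-\mu_2)^2/s_2+g(s_1/s_2)$. Since $g(1/r)\le g(r)\le rg(1/r)$ for $r\ge1$, swapping the arguments multiplies each term by at most $\xi'/\xi$. Distant means and extreme variances approach this ratio.

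For (c), we compare integrands as in Sason and Verdú (2016). With $r=\phi(\cdot|u)/\phi(\cdot|v)\le1/\tau$, the divergences $\mathrm{KL}(u\|v)$ and $\mathrm{KL}(v\|u)$ are the means under $v$ of $r\log r-r+1$ and of $g(r)$. The ratio of these functions is bounded on bounded intervals and equivalent to $\log r$ at infinity. So the ratio of the divergences is at most $(1+o(1))\log(1/\tau)$. The success probabilities $1/\log(1/\tau)$ and $\tau$ attain this asymptotically. ∎

**A second role for the variance floor.** Mattei and Frellsen (2018) imposed the floor $\xi$ to keep the likelihood bounded. By (b), it also governs the rate of missingness that imputation is guaranteed to tolerate. Bernoulli models need no floor for their likelihood to be bounded, but by (c) they need one here. For $\tau=0.01$, the pair of probabilities $(0.4,0.01)$ already gives $\varepsilon_\star<0.29$.

### 2.2 The tail of the relaxation time

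Below the threshold, rare masks and data points can still make the chain slow. To quantify this, we use the Chernoff exponents
$$\psi_\lambda(u,v)=-\log\int\phi(\cdot|u)^{1-\lambda}\phi(\cdot|v)^{\lambda}=(1-\lambda)A(u)+\lambda A(v)-A\big((1-\lambda)u+\lambda v\big).$$
We call $\alpha\ge0$ *admissible* if, for every $\lambda\in(0,1]$, there is $\nu\in[0,\min(1,\alpha\lambda)]$ such that
$$(1-\varepsilon)e^{-\psi_\nu(v,u)}+\varepsilon e^{\alpha\psi_\lambda(u,v)}\le1\qquad\text{for all }u,v\in H.\tag{1}$$
Let $\alpha_\star(\varepsilon)$ be the supremum of the admissible numbers. Like $\varepsilon_\star$, it involves a single feature.

We measure the size of a decoder by a local covering number, in the spirit of Le Cam (1973):
$$N_\beta(f)=\inf_{\mathcal C}\ \max_{c\in\mathcal C}\sum_{b\in\mathcal C}e^{-\beta\|b-c\|^2}.$$
The infimum is over finite sets $\mathcal C\subset H^p$ such that every $f(z)$ is within Euclidean distance $\rho$ of $\mathcal C$. A mixture with $k$ components has $N_\beta\le k$.

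**Theorem 2 (Critical moment exponent).**

*(i) Let $\varepsilon<\varepsilon_\star$. Then $\alpha_\star(\varepsilon)>0$. For each $\alpha\in(0,\alpha_\star(\varepsilon))$ there are $\beta,C>0$, depending only on $\alpha$, $\varepsilon$ and the output family, such that for every $p$ and every decoder,*
$$\mathbb E\Big[\big(t_{\rm rel}+(t_{\rm mix}-C\log p)_+\big)^\alpha\Big]\le C\,N_\beta(f).$$

*(ii) If $\alpha>\alpha_\star(\varepsilon)$, there are $c>0$ and, for all large $p$, a mixture with two components such that $\mathbb E[t_{\rm rel}^\alpha]\ge e^{cp}$. The same holds for a ReLU decoder with $d=l=1$ and $h=2$.*

*Proof.* See Appendix B. We compare every code directly with a typical posterior code, through the imputations that are plausible under both. The cost of this comparison is a Chernoff exponent on the missing features. The posterior weight of the code is controlled by a Chernoff exponent on the observed ones. Condition (1) says that the second pays for the first, on average over the mask. ∎

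Pairwise comparison of components underlies known Poincaré inequalities for mixtures (Wang and Wang, 2016; Chen et al., 2021). The criterion of Chen et al. uses moments of $\chi^2$ divergences. For Gaussians of equal variance, $\log(1+\chi^2)$ is twice the Kullback–Leibler divergence, and losing this factor would misplace the threshold. We use quantiles of the likelihood ratio instead.

**Proposition 2.** *Consider Gaussian outputs with unit variance and means in an interval of length $\Delta$. If $\varepsilon\le1/(1+e^{\Delta^2/8})$, then*
$$\alpha_\star(\varepsilon)=\frac8{\Delta^2}\log\frac{1-(1-\varepsilon)e^{-\Delta^2/8}}{\varepsilon}.$$
*In particular, for each $\varepsilon<1/2$, we have $\alpha_\star(\varepsilon)\to(1-\varepsilon)/\varepsilon$ as $\Delta\to0$.*

*Proof.* Here $\psi_\lambda(u,v)=\lambda(1-\lambda)(u-v)^2/2\le\Delta^2/8$. Let $\alpha$ be the displayed number. The assumption on $\varepsilon$ is equivalent to $\alpha\ge1$. The convex function $x\mapsto(1-\varepsilon)e^{-x}+\varepsilon e^{\alpha x}$ equals one at $0$ and at $\Delta^2/8$, so it is at most one in between. The choice $\nu=\min(\alpha\lambda,1/2)$ gives $\psi_\lambda\le\psi_\nu$, and hence (1). Taking $\lambda=1/2$ and $|u-v|=\Delta$ shows that no larger number is admissible. ∎

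**The size of the model matters on typical data too.** When $\Delta$ is small, Theorem 2 and Markov's inequality bound the typical relaxation time of a $k$-component mixture by roughly $k^{\varepsilon/(1-\varepsilon)}$. This is sublinear in $k$ precisely below the threshold. The next result shows that this exponent is correct within a factor of four, and that the factor tends to one as $\varepsilon\to1/2$.

**Proposition 3.** *Consider the outputs of Proposition 2, with any $\Delta>0$ and $\varepsilon<1/2$. Let*
$$\kappa<\frac{\varepsilon}{(\sqrt{1-\varepsilon}+\sqrt{1-2\varepsilon})^2}.$$
*For all large $k$, some mixture with $k+1$ components satisfies $\mathbb P(t_{\rm rel}\ge k^\kappa)\ge2/5$.*

*Proof.* See Appendix C. The trap is the wrong component that best fits the noise in the observed features. ∎

## 3 What survives above the threshold?

Mattei and Frellsen (2018) observed much faster convergence with random masks, even at high rates, than with half of the image removed. This does not contradict Theorem 1, which concerns the worst decoder. Random masks also have an advantage that holds for all decoders.

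**Proposition 4.** *For every $\varepsilon\in(0,1)$ there are $\alpha,\beta,C>0$, depending only on $\varepsilon$ and the output family, such that for every $p$, every decoder and every $t\ge1$,*
$$\mathbb E\sup_{0\le F\le1}\operatorname{Var}_\pi(K^tF)\le C\,N_\beta(f)\,t^{-\alpha}.$$

*Proof.* See Appendix D. In stationarity, codes of small posterior mass can be discarded, so the constraint $\nu\le\alpha\lambda$ is no longer needed. ∎

No such bound holds for a fixed mask that hides a positive fraction of the features. Take two equally weighted components that agree on $O$ and have constant parameters $u\ne v$ on $S$. Each has posterior mass $1/2$, and the chain switches between them with probability at most $e^{-|S|\psi_{1/2}(u,v)}$.

**The obstruction belongs to the algorithm.** For a mixture with $k$ components, the independence sampler that targets $\pi$ with proposals from the prior has relaxation time at most $\max_bQ_b(x^{\rm obs})/p(x^{\rm obs})$. This has expectation at most $k$ at every rate $\varepsilon$. Theorem 1(ii) thus supports the proposal of Simkus and Gutmann (2023) to remove the imputed values from the acceptance ratio: improving the encoder alone cannot suffice.

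## 4 Conclusion

The rate of missingness that Gibbs imputation tolerates for all decoders is a property of the output family alone. It never exceeds one half, and it tends to zero when the model may combine very confident outputs with uncertain ones.

Our results are theoretical and have several limits. The upper bounds assume data drawn from the model, and they grow quickly with $d$ and $l$, so they describe scaling in $p$ rather than practical iteration counts. We have not settled the critical cases $\varepsilon=\varepsilon_\star$ and $\alpha=\alpha_\star$, nor the exact power of $k$ on typical data.

## Appendix A. Proof of Theorem 1

**Part (i).** By Theorem 2(i) and Markov's inequality, it suffices to show that $N_\beta(f)\le(Cd)^{d/2}(h+1)^{dl}$.

Each layer cuts a region on which the preceding layers are affine into at most $\sum_{i\le d}\binom hi\le(h+1)^d$ regions. The image of $f$ therefore lies in a union of at most $(h+1)^{dl}$ affine subspaces of dimension at most $d$. Let $\mathcal C$ be a maximal $\rho$-separated subset of the image, and fix $c\in\mathcal C$.

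To bound the contribution of one subspace, replace $c$ by its projection on the subspace, and embed the subspace isometrically in $\mathbb R^d$. The open balls of radius $\rho/2$ around its points $b\in\mathcal C$ are disjoint. By Jensen's inequality, the average of $e^{-\beta\|x-c\|^2}$ over such a ball is at least $e^{-\beta\|b-c\|^2-\beta\rho^2/4}$. Comparing with the integral over $\mathbb R^d$, the contribution is at most
$$e^{\beta\rho^2/4}\,\Gamma(1+d/2)\,\big(4/(\beta\rho^2)\big)^{d/2}\le(Cd)^{d/2}.$$

**Part (ii).** Choose $u\ne v$ with $\kappa:=(1-\varepsilon)\mathrm{KL}(v\|u)<\varepsilon\,\mathrm{KL}(u\|v)$. Since $\psi_\lambda(u,v)/\lambda\to\mathrm{KL}(u\|v)$ as $\lambda\to0$, we can fix $\lambda\in(0,1)$ with $\varepsilon\psi_\lambda(u,v)>\lambda\kappa$. Let $n=\lfloor p/3\rfloor$ and $a=1/30$. Define the decoder by the following values, with affine interpolation in between.

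- A first group of $n$ features has parameter $v$ for $z\le-a$ and $u$ for $z\ge a$.
- A second group of $2n$ features has parameter $u$ for $|z|\le a$ and $v$ for $|z|\ge3a$.
- Any remaining features have constant parameter $v$.

This is a ReLU decoder with four units, whose kinks are at $\pm a$ and $\pm3a$.

Condition on the true code being at most $-3a$, which has probability greater than $0.45$. The features are then i.i.d. with parameter $v$. Below, the terms $o(n)$ are meant in probability. Apply the law of large numbers to the number of observed features and to the sum of their statistics $T(x_j)$. The observed log-likelihood ratio of $\eta$ against $v$ in group $i\in\{1,2\}$ is then
$$-i\,n(1-\varepsilon)\mathrm{KL}(v\|\eta)+o(n),$$
uniformly in $\eta\in H$. In particular, the prior mean of the full likelihood ratio is $e^{o(n)}$. With $R_\pm=\{\pm z>a\}$, $R_0=[-a,a]$ and $B=\{z\ge3a\}$, we get
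$$\pi(B)=e^{-\kappa n+o(n)},\qquad\pi(R_+)=e^{-\kappa n+o(n)},\qquad\pi(R_0)\le e^{-2\kappa n+o(n)}.$$

Let $U=\{z>0\}$, and write $P_E=\int_EP_z\,\pi(dz)$ for a set $E$ of codes. Given $y$, a Metropolis–Hastings step is reversible for the complete-data posterior. Its stationary flow out of $U$ is thus at most the smaller of the masses of $U$ and $U^c$. For any encoder, the stationary flow $\Phi$ of the full chain out of $U$ therefore satisfies
$$\Phi\le\int\min(P_U,P_{U^c})\le\pi(R_0)+\int\min(P_{R_+},P_{R_-}).$$
Marginalising to the first group can only increase the last integral. That group has $\varepsilon n+o(n)$ missing features, with parameter $u$ on $R_+$ and $v$ on $R_-$. Using $\min(x,x')\le x^{1-\lambda}x'^{\lambda}$, we obtain
$$\Phi\le\pi(R_0)+\pi(R_+)^{1-\lambda}e^{-\varepsilon n\psi_\lambda(u,v)+o(n)}\le e^{-c'n}\pi(B)$$
for some $c'>0$, with conditional probability tending to one.

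The indicator of $U$ has Dirichlet form $\Phi$ and variance at least $\pi(B)/2$. This gives the bound on the relaxation time.

A code drawn from the prior lies in $B$ with probability greater than $0.45$. Since $f$ is constant on $B$, its conditional law is then $\pi(\cdot|B)\le\pi/\pi(B)$. From this law, the chain leaves $U$ within $t$ steps with probability at most $t\Phi/\pi(B)\le te^{-c'n}$. As $\pi(U)\to0$, the bound in total variation holds for $t\le e^{c'n/2}$. ∎

## Appendix B. Proof of Theorem 2

Constants never depend on $p$, on the decoder, or on the level $L$ introduced below. The function $\lambda\mapsto\psi_\lambda(u,v)$ vanishes at $0$ and $1$, and satisfies
$$\psi'_0=\mathrm{KL}(u\|v),\qquad\psi'_1=-\mathrm{KL}(v\|u),\qquad m|u-v|^2\le-\psi''_\lambda\le M|u-v|^2.\tag{2}$$
Both divergences thus lie between $m|u-v|^2/2$ and $M|u-v|^2/2$. For $b,c\in H^p$, we write $\psi^S_\lambda(b,c)=\sum_{j\in S}\psi_\lambda(b_j,c_j)$, and similarly for $O$.

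### B.1 Three lemmas

The first lemma adds some slack to (1).

**Lemma 1.** *Let $\varepsilon<\varepsilon_\star$. Then $\alpha_\star>0$. If $0<\alpha<\alpha_\star$, there is $\gamma\in(0,m]$ such that each $\lambda\in(0,1]$ admits $\nu\in(0,\min(1,\alpha\lambda)]$ with*
$$(1-\varepsilon)e^{-\psi_\nu(v,u)}+\varepsilon e^{\alpha\psi_\lambda(u,v)}\le e^{-3\gamma\alpha\lambda|u-v|^2}\qquad\text{for all }u,v\in H.\tag{3}$$

*Proof.* First take any $\alpha>0$ and $\lambda$ with $\nu:=\alpha\lambda\le1$. By (2),
$$\alpha\psi_\lambda(u,v)\le\nu\mathrm{KL}(u\|v),\qquad\psi_\nu(v,u)\ge\nu\mathrm{KL}(v\|u)-M\nu^2|u-v|^2/2.$$
Also, $(1-\varepsilon)\mathrm{KL}(v\|u)-\varepsilon\mathrm{KL}(u\|v)\ge(\varepsilon_\star-\varepsilon)m|u-v|^2$. Since $H$ is bounded, expanding the exponentials bounds the left side of (3) by
$$1-\nu(\varepsilon_\star-\varepsilon)m|u-v|^2+C\nu^2|u-v|^2,$$
where $C$ depends only on the family. So there is $\nu_0\in(0,m/(2M)]$ such that (3) holds whenever $\nu=\alpha\lambda\le\nu_0$ and $\gamma\le(\varepsilon_\star-\varepsilon)m/6$. In particular, $\alpha_\star\ge\nu_0$.

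Now let $\alpha<\alpha_\star$ and $\alpha\lambda>\nu_0$. Fix an admissible $\alpha_1>\alpha$, and let $\nu_1$ be the value given by (1) for $\alpha_1$ and $\lambda$. By (2), $\psi_\nu$ is nondecreasing on $[0,\nu_0]$, so we may assume $\nu_1\ge\nu_0$. Put $\theta=\alpha/\alpha_1$ and $\nu=\theta\nu_1\le\min(1,\alpha\lambda)$. Jensen's inequality and strong concavity give
$$(1-\varepsilon)e^{-\theta\psi_{\nu_1}(v,u)}+\varepsilon e^{\alpha\psi_\lambda(u,v)}\le1,$$
$$\psi_\nu(v,u)\ge\theta\psi_{\nu_1}(v,u)+\tfrac m2\theta(1-\theta)\nu_0^2|u-v|^2.$$
As $\psi$ and $H$ are bounded, the left side of (3) is at most $1-c|u-v|^2$, with $c>0$ independent of $\lambda$. It remains to take $\gamma\le c/(3\alpha)$. ∎

From now on, fix $\gamma\in(0,m]$, an integer $n\ge M/\gamma$, and the grid $\lambda_i=i/n$ for $1\le i\le n$. For a level $L\ge0$ and $b,c\in H^p$, define
$$U_i(b,c)=\frac{\psi^S_{\lambda_i}(b,c)-L}{\lambda_i}+\gamma\|b-c\|^2,\qquad w(b,c)=e^{4M/\gamma}\max\big(1,e^{U_1},\dots,e^{U_n}\big).$$
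The second lemma shows that $w$ bounds a quantile of the likelihood ratio. It uses the tilting argument of Shannon et al. (1967).

**Lemma 2.** *We have $\int\min\big(P_b,w(b,c)P_c\big)\ge e^{-L}/2$ and*
$$(1+\gamma/M)\,\mathrm{KL}(P_b\|P_c)\le nL+\log w(b,c).\tag{4}$$

*Proof.* Let $J=\sum_{j\in S}|b_j-c_j|^2$, which we may assume positive. Write $\psi(\lambda)=\psi^S_\lambda(b,c)$, $\omega=\log w(b,c)$ and $r=\sqrt{2MJ}$.

By (2), $\psi(\lambda)/\lambda=\int_0^1\psi'(s\lambda)\,ds$ is $(MJ/2)$-Lipschitz. It thus varies by at most $\gamma J/2$ over an interval of length $1/n$. This gives $U_1+nL\ge\psi'(0)+\gamma J/2$. Since $\psi'(0)=\mathrm{KL}(P_b\|P_c)\le MJ/2$, we obtain (4). Rounding $\lambda$ up to the grid and using $2r\le\gamma J/2+4M/\gamma$, we also obtain
$$\omega-2r\ge\frac{\psi(\lambda)-L}{\lambda}\quad\text{for all }\lambda\in(0,1],\qquad\omega-2r\ge-\frac{\gamma J}2\ge\psi'(1).\tag{5}$$

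Let $\Lambda=\log(P_b/P_c)$. It suffices to show that $P_b(\Lambda\le\omega)\ge e^{-L}/2$. Under the tilted density $e^{\psi(\lambda)-\lambda\Lambda}P_b$, the variable $\Lambda$ has mean $\psi'(\lambda)$ and variance at most $MJ$. So it is within $r$ of its mean with probability at least $1/2$.

If $\psi'(0)\le\omega-r$, the choice $\lambda=0$ concludes. Otherwise, by (5), some $\lambda\in(0,1)$ satisfies $\psi'(\lambda)=\omega-r$. Undoing the tilt and using (5) again,
$$P_b(\omega-2r\le\Lambda\le\omega)\ge\tfrac12e^{\lambda(\omega-2r)-\psi(\lambda)}\ge\tfrac12e^{-L}.\qquad∎$$

Write $w(z,z')=w(f(z),f(z'))$. For $F\in L^2(\pi)$, let $g(y)$ be the posterior mean of $F$ given $(x^{\rm obs},y)$, and set
$$e_F(z)=\int\big(F(z)-g(y)\big)^2P_z(y)\,dy,\qquad\text{so that}\quad\mathcal E(F)=\int e_F\,d\pi.$$
Integrate the inequality $(F(z)-F(z'))^2\le2(F(z)-g)^2+2(F(z')-g)^2$ against $\min(P_z,wP_{z'})$. Lemma 2 gives
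$$\big(F(z)-F(z')\big)^2\le4e^L\big(e_F(z)+w(z,z')\,e_F(z')\big).\tag{6}$$

We now discretise the decoder. Given $\alpha>0$, let $\beta=\gamma\alpha/(2n)$, and choose $\mathcal C$ attaining $N_\beta(f)$ within a factor of two. Partition the code space into measurable cells indexed by $b\in\mathcal C$, with $\|f(z)-b\|\le\rho$ on cell $b$. Let $G_b$ and $\pi_b$ be the prior and posterior masses of that cell. Put $V_i(b,c)=U_i(b,c)+\gamma\|b-c\|^2$.

The gradient of $U_i$ at $(b,c)$ has norm at most $C\|b-c\|$. Moving each argument by at most $\rho$ therefore changes $U_i$ by at most $C(1+\|b-c\|)\le\gamma\|b-c\|^2+C'$. Hence, for $z$ in cell $b$ and $z'$ in cell $c$,
$$w(z,z')\le C\max\big(1,e^{V_1(b,c)},\dots,e^{V_n(b,c)}\big).\tag{7}$$

The third lemma averages over the data and the mask. Its use of fractional powers of cell masses is familiar from proofs of posterior consistency (Walker, 2004).

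**Lemma 3.** *Suppose that (3) holds at each $\lambda_i$ with some $\nu_i\in(0,1]$. Let $Z_c=\sum_{i}\sum_{b\in\mathcal C}\pi_b^{\nu_i}e^{\alpha\lambda_iV_i(b,c)}$. Then*
$$\mathbb E\sum_{c\in\mathcal C}\pi_cZ_c\le C\,N_\beta(f)\,e^{-\alpha L}.$$

*Proof.* Fix $i$ and drop it from the notation. Cells of zero prior mass contribute nothing. For the others, let $\bar Q_b$ be the density of the observed features given cell $b$. Since the data are drawn from the model,
$$\mathbb E[\pi_c\pi_b^\nu\mid S]\le\mathbb E[\pi_c^{1-\nu}\pi_b^\nu\mid S]=G_c^{1-\nu}G_b^\nu\int\bar Q_c^{1-\nu}\bar Q_b^\nu.$$
Let $a=(1-\nu)c+\nu b$, so that $Q_c^{1-\nu}Q_b^\nu=e^{-\psi^O_\nu(c,b)}Q_a$. If $\|\eta\|\le\rho$, then
$$\log\int Q_a\frac{Q_{b+\eta}}{Q_b}=\sum_{j\in O}\big[A(a_j+\eta_j)-A(a_j)-A(b_j+\eta_j)+A(b_j)\big]\le M\rho\|b-c\|.$$
Averaging over the cell gives $\int Q_a\bar Q_b/Q_b\le e^{M\rho\|b-c\|}$. The same bound holds for $\int Q_a\bar Q_c/Q_c$. By Hölder's inequality,
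$$\int\bar Q_c^{1-\nu}\bar Q_b^\nu\le e^{-\psi^O_\nu(c,b)+M\rho\|b-c\|}.$$
Next, the independence of the mask and (3) give
$$\mathbb E\exp\big(\alpha\psi^S_\lambda(b,c)-\psi^O_\nu(c,b)\big)\le e^{-3\gamma\alpha\lambda\|b-c\|^2}.$$
Since $\alpha\lambda V=\alpha\psi^S_\lambda-\alpha L+2\gamma\alpha\lambda\|b-c\|^2$ and $\gamma\alpha\lambda\ge2\beta$, we conclude that
$$\mathbb E\big[\pi_c\pi_b^\nu e^{\alpha\lambda V(b,c)}\big]\le G_c^{1-\nu}G_b^\nu\,e^{-\alpha L-2\beta\|b-c\|^2+M\rho\|b-c\|}\le C(G_b+G_c)\,e^{-\alpha L-\beta\|b-c\|^2}.$$
Summing over $b$, $c$ and $i$ proves the lemma. ∎

### B.2 The upper bound

Let $0<\alpha<\alpha_\star$, and take $\gamma$ and $\nu_i\le\alpha\lambda_i$ from Lemma 1. Let $\mathcal G$ be the union of the cells $c$ with $Z_c\le1$. Since $\pi(\mathcal G^c)\le\sum_c\pi_cZ_c$, Lemma 3 gives
$$\mathbb P\big(\pi(\mathcal G)<1/2\big)\le C\,N_\beta(f)\,e^{-\alpha L}.$$
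We work on the event $\pi(\mathcal G)\ge1/2$.

If $Z_c\le1$ and $V_i(b,c)\ge0$, then $(\pi_be^{V_i})^{\nu_i}\le\pi_b^{\nu_i}e^{\alpha\lambda_iV_i}\le1$. As $\nu_i\le1$, this implies $\pi_be^{V_i}\le\pi_b^{\nu_i}e^{\alpha\lambda_iV_i}$. Summing and using (7), we obtain
$$\int w(z,z')\,\pi(dz)\le C\qquad\text{for all }z'\in\mathcal G.\tag{8}$$

**Relaxation time.** Integrate (6) in $z$ under $\pi$. For $z'\in\mathcal G$, this gives $\operatorname{Var}_\pi F\le4e^L(\mathcal E(F)+Ce_F(z'))$. The mean of $e_F$ under $\pi(\cdot|\mathcal G)$ is at most $2\mathcal E(F)$. Hence $t_{\rm rel}\le Ce^L$.

**Mixing time.** Fix any initial code. Let $\mu_t$ be the law of the chain at time $t$, and let $D_t=\mathrm{KL}(\mu_t\|\pi)$. Data processing, convexity and the bound $P_\pi\ge\frac12\int P_{z'}\,\pi(dz'|\mathcal G)$ yield
$$D_{t+1}\le\int\mathrm{KL}(P_z\|P_\pi)\,\mu_t(dz)\le\log2+\iint\mathrm{KL}(P_z\|P_{z'})\,\mu_t(dz)\,\pi(dz'|\mathcal G).$$
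In particular, $D_1\le Cp$. For $z'\in\mathcal G$, the Donsker–Varadhan inequality and (8) give $\int\log w(z,z')\,\mu_t(dz)\le D_t+C$. By (4),
$$D_{t+1}\le(1+\gamma/M)^{-1}D_t+C(1+L).$$
Thus $D_s\le C(1+L)$ at some time $s\le C(1+\log p)$.

The positive part of $\log(d\mu_s/d\pi)$ has mean at most $D_s+1$ under $\mu_s$. After removing a part of mass at most $1/8$, the measure $\mu_s$ therefore has density at most $e^{8(D_s+1)}$. Since $K$ is positive semidefinite, contraction in $L^2(\pi)$ gives
$$\|\mu_{s+t}-\pi\|_{\rm TV}\le\tfrac18+e^{4(D_s+1)-t/t_{\rm rel}}.$$
Hence $t_{\rm mix}\le C\log p+C(1+L)e^L$.

**Moments.** We have shown that, for all $L\ge0$,
$$\mathbb P\Big(t_{\rm rel}+(t_{\rm mix}-C\log p)_+>C(1+L)e^L\Big)\le C\,N_\beta(f)\,e^{-\alpha L}.$$
Apply this with an exponent strictly between $\alpha$ and $\alpha_\star$, and sum over integer levels $L$. As $N_\beta\ge1$, part (i) follows. ∎

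### B.3 The lower bound

Let $\alpha>\alpha_\star$. There is $\lambda\in(0,1]$ such that, at every $\nu\in I=[0,\min(1,\alpha\lambda)]$, the logarithm of the left side of (1) is positive for some pair $(u,v)$. These logarithms are continuous and convex in $\nu$. By compactness, finitely many pairs suffice. By the minimax theorem, some convex combination of the corresponding functions is positive on all of $I$, and its weights can be taken rational. Allowing repetitions, we obtain pairs $(u_j,v_j)_{j\le q}$ such that
$$\Xi(\nu)=\sum_{j\le q}\log\Big[(1-\varepsilon)e^{-\psi_\nu(v_j,u_j)}+\varepsilon e^{\alpha\psi_\lambda(u_j,v_j)}\Big]>0\qquad\text{on }I.$$
Let $\nu$ minimise $\Xi$ on $I$. By (2), $\Xi'(0)<0<\Xi'(1)$. So either $\Xi'(\nu)=0$, or $\nu=\alpha\lambda$ and $\Xi'(\nu)<0$.

Let $b$ and $c$ consist of $r=\lfloor p/q\rfloor$ copies of $(u_j)$ and of $(v_j)$ respectively, padded with common entries. Set $f(z)=b$ for $z>0$ and $f(z)=c$ otherwise. Let $\Lambda=\log(Q_b/Q_c)(x^{\rm obs})$.

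The indicator of $\{z>0\}$ has variance $\pi_b\pi_c$ and Dirichlet form $\pi_b\pi_c\int P_bP_c/P_\pi$. Since $P_\pi\ge(\pi_bP_b)^\lambda(\pi_cP_c)^{1-\lambda}$,
$$t_{\rm rel}\ge\pi_b^\lambda\pi_c^{1-\lambda}e^{\psi^S_\lambda(b,c)}\ge\tfrac12\exp\big(\psi^S_\lambda(b,c)+\lambda\Lambda-\Lambda_+\big).$$

Condition on the true component being $c$. Tilt the joint law of the mask and the data by the density $\exp(\alpha\psi^S_\lambda(b,c)+\nu\Lambda-r\Xi(\nu))$, and write $\tilde{\mathbb E}$ for the tilted expectation. Then
$$\mathbb E[t_{\rm rel}^\alpha]\ge2^{-1-\alpha}e^{r\Xi(\nu)}\,\tilde{\mathbb E}\exp\big((\alpha\lambda-\nu)\Lambda-\alpha\Lambda_+\big).$$
The $r$ blocks remain i.i.d. under the tilt, so $\Lambda/r\to\Xi'(\nu)$ in probability. In both cases above, the last exponent is $o(r)$ in probability. Therefore $\mathbb E[t_{\rm rel}^\alpha]\ge e^{r\Xi(\nu)-o(r)}$.

Finally, fix $p$ and replace the step $f$ by increasingly steep ramps, each made of two ReLU units. The variance and the Dirichlet form of the same indicator converge, by dominated convergence. Fatou's lemma transfers the lower bound, up to a factor of two, to a sufficiently steep ramp. ∎

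## Appendix C. Proof of Proposition 3

We may assume that the means range over $[0,\Delta]$. Put $a=\sqrt{1-\varepsilon}$, $b=\sqrt{1-2\varepsilon}$ and $D=2b^{-2}\log k$. Use $k$ blocks of $k$ features each. Component $0$ has weight $1/2$ and mean zero. Component $i\ge1$ has weight $1/(2k)$, mean $\sqrt{D/k}$ on block $i$, and mean zero elsewhere. These means lie in $[0,\Delta]$ for large $k$.

Condition on the true component being $0$. The following estimates hold with probability tending to one. The missing fractions $\varepsilon_i$ of the blocks are $\varepsilon+o(1)$ uniformly, by Hoeffding's inequality. Given the mask, the posterior odds are
$$r_i=\pi_i/\pi_0=k^{-1}\exp\Big(\sqrt{(1-\varepsilon_i)D}\,g_i-(1-\varepsilon_i)D/2\Big),$$
with independent standard Gaussians $g_i$. Their sum has mean one, so $\sum_{i\ge1}r_i\le\log k$. Choose $i$ maximising $g_i$. Then $g_i\sim\sqrt{2\log k}$, and so $r_i=k^{-(a-b)^2/b^2+o(1)}\to0$.

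Let $\lambda\in(0,1)$. Given an imputation $y\sim P_i$, the probability of leaving component $i$ is at most
$$\Big(\frac{P_0}{r_iP_i}\Big)^\lambda\Big(1+\sum_{j\ne0,i}r_j\frac{P_j}{P_0}\Big)^\lambda.$$
The two factors depend on disjoint blocks, and each $P_j/P_0$ in the sum has mean one under $P_i$. By Jensen's inequality, the overall probability of leaving is at most
$$r_i^{-\lambda}e^{-\lambda(1-\lambda)\varepsilon_iD/2}(1+\log k)^\lambda.$$
Testing with the indicator of component $i$ shows that $t_{\rm rel}$ is at least $1-\pi_i$ divided by this quantity. Since $\varepsilon=a^2-b^2$, we get
$$\frac{\log t_{\rm rel}}{\log k}\ge\frac{\lambda(1-\lambda)(a^2-b^2)-\lambda(a-b)^2}{b^2}-o(1).$$
For $\lambda=b/(a+b)$, the fraction equals $(a-b)/(a+b)=\varepsilon/(a+b)^2$. ∎

## Appendix D. Proof of Proposition 4

Take $\nu=1/2$ and $\gamma=m$. For $\alpha\le1$, by (2), the left side of (3) is at most $1-c|u-v|^2+C\alpha|u-v|^2$. So (3) holds for all $\lambda$ once $\alpha\in(0,1]$ is small enough, whatever $\varepsilon<1$. Lemma 3, (6) and (7) then apply, since they do not use $\nu\le\alpha\lambda$.

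Call a pair of cells $(b,c)$ *bad* if some $V_i(b,c)\ge0$. The total mass $B$ of the bad pairs under $\pi\otimes\pi$ is at most $\sum_c\pi_cZ_c$, so $\mathbb EB\le CN_\beta(f)e^{-\alpha L}$. On the other pairs, $w\le C$. Integrating (6) gives, for $0\le F\le1$,
$$\operatorname{Var}_\pi F\le Ce^L\mathcal E(F)+B.$$
Apply this to $F_s=K^sF$. Since $0\preceq K\preceq I$, we have $\mathcal E(F_s)\le\operatorname{Var}_\pi F_s-\operatorname{Var}_\pi F_{s+1}$. Summing over $0\le s<t$ yields
$$\operatorname{Var}_\pi F_t\le Ce^L/t+B.$$
Taking $e^L=\sqrt t$ proves the proposition with exponent $\alpha/2$. ∎
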